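# Limits of Timely Popularity Forecasting: The Number of Popularity Levels and the Value of Virtual Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-stage forecaster watches a video for at most $N$ ages and chooses when to announce one of $q$ popularity levels. Xu, van der Schaar, Liu and Li bounded the regret of learning one age of such a policy. We determine the minimax regret exponent of the complete policy. Contexts are Markov in $[0,1]^d$, and the status distribution and optimal waiting reward are $\alpha$-Hölder with a large enough constant. Let $D=d/\alpha$. For the worst-case bounded reward and enough ages, the regret over $K$ videos is $K^{1-2/(2D+q+3)+o(1)}$, so the number of levels enters the exponent. We then suppose that monitoring ends with the forecast, although the final status is still revealed. For binary accuracy minus a linear delay cost, and enough ages, the regret is $K^{1-2/(2D+5)}$ up to logarithms. This is polynomially more than with continued monitoring. In both cases we also determine the dependence on $N$. The matching algorithms take exponential time.

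## I. Introduction

A popularity forecast is useful only while there is time to act on it. A forecaster must therefore learn both what to predict and how long to wait. Xu, van der Schaar, Liu and Li [1] formulated this as an online problem with three distinctive features:

- All ages of a video predict the same status $s$, which takes $q$ values.
- The reward $U(a,s,n)$ for forecast $a$ at age $n$ may have any form.
- The video keeps propagating after the forecast, so unused actions can be evaluated by *virtual updates*.

For one age, with the other ages held fixed and contexts spread uniformly, [1, Theorem 2] gives the regret exponent

$$1-\frac{2}{2D+3+\sqrt{9+8D}},\qquad D=d/\alpha. \tag{1}$$

No rate is given for the complete policy. Two questions are thus left open. How well can any method learn all ages together, when there are many of them? And how much of that performance is due to virtual updates?

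In this paper we answer both questions for Markov contexts, under the Hölder condition of Section III. Our contributions are as follows.

- **The number of levels enters the exponent.** For the worst-case reward and enough ages, the optimal exponent is
$$1-\frac{2}{2D+3+q}. \tag{2}$$
Hence (1) can be improved, for the complete policy and uniformly in $N$, when $q<\sqrt{9+8D}$. No algorithm attains it in that sense when $q>\sqrt{9+8D}$, for example with one Lipschitz feature and five levels. The hard reward is necessarily non-monotone in age.
- **Few contexts suffice.** With two levels and $O(\log K)$ contexts per age, a suitable reward forces regret of order $K^{3/5-\eta}$, for any fixed $\eta>0$.
- **Virtual updates change the exponent.** Take the accuracy-plus-timeliness reward of [1], with equal class weights and $\lambda=1/N$. Without virtual updates, the optimal exponent for large $N$ is $1-2/(2D+5)$. With them it is at most $1-2/(2D+4)$. For five contexts per age, the corresponding exponents are $3/5$ and $1/2$.

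Section II reviews earlier work and Section III gives the model. Sections IV and V prove the two lower bounds. Section VI presents matching algorithms, which are analyzed in the Appendix. Section VII concludes.

## II. Related Works

### A. Learning to Predict and to Stop

For a single stage, the minimax exponent is $1-1/(D+2)$ under both full and bandit feedback [2], [3]. Neither of our effects appears there. Regression methods for optimal stopping have been analyzed for a fixed number of stages [4], [5]. Goel, Dann and Brunskill [6] reuse full trajectories and obtain bounds governed by the VC dimension of the policy class. With a separate rule at each age, that dimension grows linearly in $N$.

Renault et al. [7] experimentally compare early classifiers that update from whole series with ones that update at the stopping time. Chen and Al Kontar [8] prove a $K^{2/3}$ lower bound for online sequential testing with missing data. In our censored model the status, and hence the reward, is always observed. We know of no published bound with either of our exponents. Table I summarizes the comparison.

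**Table I. Regret exponents. The last two rows are for large $N$.**

| Setting | Exponent | Matching lower bound |
|---|---|---|
| One age, Adaptive-Partition [1] | (1) | No |
| One stage [2], [3] | $1-2/(2D+4)$ | Yes |
| All ages, worst reward, virtual updates | $1-2/(2D+q+3)$ | Theorem 1 |
| All ages, linear delay cost, censored | $1-2/(2D+5)$ | Theorem 2 |

### B. Borrowed Techniques

Our lower bounds use Assouad's method [9], and what is new in them is the hard instances. Counting caps after adding a ball to a convex set is a classical device in convex approximation [10]. The algorithms use the Prod update [11]. Trees of online learners, and the telescoping bound for one-sided feedback, appear in [12]. Our tree is over intervals of ages. The inverse-probability bonus follows Exp3.P [13].

## III. System Model

### A. Propagation and Reward

The status space is $\mathcal S=\{1,\dots,q\}$ with $q\ge2$. Videos are i.i.d. Each is an unknown, age-dependent Markov chain $(x_1,\dots,x_N,s)$ with $x_n\in[0,1]^d$. The Markov property holds in particular when each context contains the earlier ones, as suggested in [1].

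At age $n$ the learner sees $x_n$ and either waits or issues a final forecast $a\in\mathcal S$. It must forecast by age $N$. The reward $U(a,s,n)\in[0,1]$ is known, and we write $u_{n,a}=U(a,\cdot,n)\in[0,1]^q$. We call $U$ *monotone* if it is nonincreasing in $n$ for every $a,s$.

Let $p_n(x)$ be the distribution of $s$ given $x_n=x$. With $V_{N+1}=0$, the optimal waiting reward and the optimal value are

$$W_n(x)=\mathbb E[V_{n+1}\mid x_n=x],\qquad V_n(x)=\max\Big\{W_n(x),\ \max_a u_{n,a}\cdot p_n(x)\Big\}.$$

We often omit the argument $x_n$. We let $p_{N+1}$ be the unit vector of $s$. Then $p_n$ is a martingale and $V_n$ is a supermartingale.

**Assumption (Hölder).** For all $n,x,x'$, both $\|p_n(x)-p_n(x')\|_1$ and $|W_n(x)-W_n(x')|$ are at most $L\|x-x'\|^\alpha$, where $0<\alpha\le1$.

This implies the Lipschitz assumption of [1] when later ages act optimally. The lower bounds assume $L\ge9(q+1)$, while the upper bounds allow any $L$. Constants depend only on $q,d,\alpha,L$ unless indicated, and $\tilde O$ hides powers of $\log K$.

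### B. Feedback and Regret

Feedback on each video arrives before the next video. With *virtual updates* it is $(x_1,\dots,x_N,s)$. With *censoring* it is $(x_1,\dots,x_\tau,s)$, where $\tau$ is the age of the forecast.

The regret over $K\ge2$ videos is $K\,\mathbb EV_1$ minus the expected total reward. We write $R^{\rm v}(K,U)$ and $R^{\rm c}(K,U)$ for its minimax values under the two kinds of feedback. The minimum is over randomized learners, and the maximum is over chains that satisfy the Assumption. Our two rates are

$$\Phi_q(K,N)=\min\Big\{N^{\frac{q-1}{(q+1)(D+2)}}K^{\frac{D+1}{D+2}},\ K^{1-\frac2{2D+q+3}}\Big\},$$

$$\Psi(K,N)=\min\Big\{N^{\frac1{D+2}}K^{\frac{D+1}{D+2}},\ K^{1-\frac2{2D+5}}\Big\}.$$

The *gap* of waiting is $V_n-W_n$, and the gap of forecast $a$ is $V_n-u_{n,a}\cdot p_n$. Gaps are nonnegative. By telescoping, the regret equals the expected sum of the gaps of the actions taken.

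## IV. Why Does the Number of Levels Matter?

**Theorem 1.** Let $L\ge9(q+1)$.

(a) For all $K,N\ge2$, some reward $U$ has $R^{\rm v}(K,U)\ge e^{-C\sqrt{\ln K}}\,\Phi_q(K,N)$.

(b) Let $\eta>0$ and $N\ge K$. Some reward forces regret at least $c_\eta K^{1-2/(q+3)-\eta}$ on chains with $O_\eta(\log K)$ known contexts per age, even with virtual updates.

The idea is to offer a different hedge at each age. A hedge that beats all later ones by $\delta$ takes up a patch of status distributions of width about $\sqrt\delta$. There is room for $\delta^{-(q-1)/2}$ patches at each of $1/\delta$ reward heights.

The difficulty is that videos which have passed their hedge must share a few contexts. Merging them reveals information about $s$, which could make waiting profitable. We therefore merge them one scale at a time.

### A. Two Tools

**Lemma 1.** Let $L\ge9(q+1)$. Suppose that at each age the states of a finite chain form at most five groups. Suppose also that within a group of $S$ states, each coordinate of $(p_n,W_n)$ varies by at most $S^{-1/D}$. Then the chain can be placed in $[0,1]^d$ so that the Assumption holds, with positions that depend only on the groups.

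*Proof.* Take five cubes of side $1/9$ at mutual distance at least $1/9$. Place each group in its own cube, on a grid of spacing at least $S^{-1/d}/9$. On these points, every coordinate of $(p_n,W_n)$ is $\alpha$-Hölder with constant 9.

Extend each coordinate with the same constant by McShane's formula. Then project onto the convex hull of the original vectors. The resulting map has Hölder constant at most $9(q+1)$ in $\ell_1$. At each new point, write its value as a convex combination of the original vectors, using a fixed triangulation. Give the point the same combination of transition laws. These laws lead only to original states, so they realize the extended map. ∎

A *test family* consists of chains indexed by $\zeta\in\{\pm1\}^{\mathcal T}$. A video stays in an *idle* context until it enters a test. It enters at most one test, and enters $e\in\mathcal T$, at an age fixed by $e$, with probability $\mu=1/(2|\mathcal T|)$. The sign $\zeta_e$ affects only transitions after entry to $e$.

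The contexts of a video that enters $e$ are deterministic until the first transition affected by $\zeta_e$. We call the learner's actions on this stretch its *plan*. The plan is determined by earlier feedback and the learner's coins. Let $R_e(\zeta)$ be the expected sum of gaps on videos that enter $e$, including those forecast while still idle.

**Lemma 2.** Suppose that the following hold whenever $\zeta^+$ and $\zeta^-$ differ only at $e$.

(i) Every plan has total gap at least $\epsilon$ under $\zeta^+$ or under $\zeta^-$.

(ii) Either $R_e(\zeta^+)\ge K\mu\epsilon/2$, or the laws $P_\pm$ of all coins and feedback satisfy $\mathrm{KL}(P_+\|P_-)\le1/2$.

Then the regret is at least $K\epsilon/8$ for some $\zeta$.

*Proof.* Let $E_k$ be the event that the plan for video $k$ has gap below $\epsilon$ under $\zeta^+$. By (i),

$$R_e(\zeta^+)+R_e(\zeta^-)\ge\mu\epsilon\sum_k\big(P_+(E_k^c)+P_-(E_k)\big).$$

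By (ii) and Pinsker's inequality, the left side is at least $K\mu\epsilon/2$. Average over $\zeta$ and sum over $e$. ∎

### B. A Nested Schedule of Hedges

Put $r=q-1$ and fix integers $B\ge2$ and $J\ge0$. Let

$$\rho_j=((q+1)B)^{-j},\qquad h_j=2r\rho_j^2.$$

A *letter* is a pair $(i,b)$ with $0\le i<B^2$ and $b\in\{0,\dots,B-1\}^r$. Order letters by $i$ first and then by $b$. Each word $\nu$ of length $j\le J$ has a cube $Q_\nu=z_\nu+[0,\rho_j]^r$ and a height $t_\nu$. They are defined by $z_\emptyset=0$, $t_\emptyset=0$ and

$$z_{\nu(i,b)}=z_\nu+b\rho_j/B,\qquad t_{\nu(i,b)}=t_\nu+r\rho_j^2+ih_{j+1}.$$

We use two properties.

- *Nesting.* The cube and the interval $[t_\nu,t_\nu+h_j]$ of a word contain those of its children. For the intervals this holds because $B^2h_{j+1}\le r\rho_j^2$.
- *Separation.* Siblings of length $j$ with different $b$ have cubes at distance at least $q\rho_j\ge\sqrt{h_j}$.

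There are $m=B^{(q+1)J}$ words of length $J$. Assume $m<N$, and assign them to ages $1,\dots,m$ in decreasing lexicographic order. To such a word $\omega$ attach the affine function

$$\phi_\omega(z)=|z|^2-|z-z_\omega|^2+t_\omega+h_J,$$

which takes values in $[-r,3r]$ on $[0,1]^r$. Set

$$M=(J+1)(2B)^r,\qquad \gamma=\frac{M^{-1/D}}{64r},\qquad P(z)=\Big(\gamma z,\ 1-\gamma\sum_i z_i\Big).$$

**The reward.** A forecast $a<q$ pays $\mathbf 1\{a=s\}$ at every age. Forecast $q$ is the hedge. At the age $n$ of $\omega$, its reward vector is defined by

$$u_{n,q}\cdot P(z)=\tfrac12+\gamma^2\phi_\omega(z)\quad\text{for all }z.$$

Its entries differ from $1/2$ by at most $2\gamma+2r\gamma^2<1/16$. After age $m$ the hedge pays exactly $1/2$.

**Held videos.** Write $\omega|j$ for the prefix of length $j$. A video *held from* $\omega$ starts with $Z_J=z_\omega$. For $j=J,\dots,1$, obtain $Z_{j-1}$ by rounding $Z_j$ to a vertex of $Q_{\omega|j-1}$, independently and without bias in each coordinate. The status is drawn from $P(Z_0)$.

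At the age of a later word $\omega'$, the context is $(j,Z_j)$, where $j=j(\omega,\omega')$ is the first position at which the two words differ. After age $m$ the context is $(0,Z_0)$.

**Lemma 3.** Held videos follow a common Markov chain with at most $M$ contexts per age, and the context $(j,z)$ has status distribution $P(z)$. Let $n$ be the age of $\omega$, and let $w_\omega$ be the optimal expected reward from age $n+1$ of a video held from $\omega$. Then

$$\delta:=\gamma^2h_J\ \le\ \delta_\omega:=u_{n,q}\cdot P(z_\omega)-w_\omega\ \le\ 3r\gamma^2.$$

*Proof.* At the age of $\omega'$, the point $Z_j$ is a vertex of a child cube of $Q_{\omega'|j-1}$. There are at most $(2B)^r$ such vertices for each $j$.

If $\omega''$ follows $\omega'$, then $j(\omega,\omega'')=\min\{j,j(\omega',\omega'')\}$. All remaining roundings use the cubes $Q_{\omega|l}=Q_{\omega'|l}$ with $l<j$. Transitions therefore depend only on the age and the context. The status distribution is $P(z)$ because rounding is unbiased and $P$ is affine.

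Let $G_j=|Z_j|^2+t_{\omega|j}$. Passing from $j$ to $j-1$ raises the conditional mean of $|Z|^2$ by at most $r\rho_{j-1}^2/4$. It lowers the height by at least $r\rho_{j-1}^2$. Since $j$ is a deterministic nonincreasing function of age, $G$ is a supermartingale in age.

We claim that $\phi_{\omega'}(Z_j)\le G_j$ at the age of $\omega'$. By nesting,

$$\phi_{\omega'}(Z_j)\le|Z_j|^2-|Z_j-z_{\omega'}|^2+t_{\omega'|j}+h_j.$$

Let $(i,b)$ and $(i',b')$ be the $j$th letters of $\omega$ and $\omega'$. If $i'<i$, then $t_{\omega'|j}+h_j\le t_{\omega|j}$. Otherwise $i'=i$ and $b'\ne b$. The two heights are then equal, and separation gives $|Z_j-z_{\omega'}|^2\ge h_j$. This proves the claim.

The other forecasts, and the hedge after age $m$, have conditional reward at most $1/2$, while $G\ge0$. Optional stopping now gives

$$w_\omega\le\tfrac12+\gamma^2G_J=u_{n,q}\cdot P(z_\omega)-\gamma^2h_J.$$

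Finally, hedging at age $N$ shows that $w_\omega\ge1/2$. ∎

### C. Proof of Theorem 1

Let $\epsilon\le\delta/8$ and $1\le S\le(8\epsilon)^{-D}$. Create $S$ tests at the age $n$ of each word $\omega$. From test $e$, a video moves with probability $\beta=\beta_\omega+4\zeta_e\epsilon$ to an absorbing context in which $s=1$ is certain. Otherwise it is held from $\omega$. Here

$$\beta_\omega=\frac{\delta_\omega}{1-u_{n,q}(1)+\delta_\omega}.$$

The denominator lies in $[1/4,1]$, so $\delta/2\le\beta\le1/64$. A video that enters no test reveals its status at age $N$, and that status is $1$ or $q$ with equal probability.

*Admissibility.* The five groups are the idle context, the two certain contexts, the held contexts and the tests. The coordinates of $(p_n,W_n)$ vary by at most $r\gamma\le M^{-1/D}$ over held contexts, and by at most $8\epsilon$ over tests. Lemma 1 applies.

*Gaps.* A forecast in the idle context earns at most $9/16$. An idle video enters no test with probability at least $1/2$, so waiting until age $N$ earns at least $5/8$. Such a forecast thus has gap at least $1/16$.

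At a test, forecasts $a<q$ have gap at least $1/4$. The reward of waiting minus that of hedging is

$$\beta\big(1-u_{n,q}(1)\big)-(1-\beta)\delta_\omega=4\zeta_e\epsilon\big(1-u_{n,q}(1)+\delta_\omega\big).$$

This has sign $\zeta_e$ and size at least $\epsilon$. Condition (i) of Lemma 2 follows.

*Information.* Flipping $\zeta_e$ changes one Bernoulli transition by $8\epsilon$. Bounding divergence by $\chi^2$ gives $\mathrm{KL}\le256K\mu\epsilon^2/\delta$, where $\mu=1/(2mS)$. Hence the regret is at least $K\epsilon/8$ whenever

$$\epsilon\le\delta/8\qquad\text{and}\qquad256K\epsilon^2\le mS\delta. \tag{3}$$

*Parameters for (a).* Put $\bar N=\min\{N,K^{(q+1)/(2D+q+3)}\}$, so that

$$\Phi_q/K=\big(\bar N^{(q-1)/(q+1)}/K\big)^{1/(D+2)}\le\bar N^{-2/(q+1)}.$$

Take $B=\lceil2e^{\sqrt{\ln\bar N}}\rceil$ and the largest $J$ with $m\le\max\{1,\bar N/2\}$. Then $m<N$ and $J\le\sqrt{\ln K}$. Moreover,

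$$m\ge\bar Ne^{-C\sqrt{\ln K}},\qquad \delta=2r\gamma^2(q+1)^{-2J}m^{-2/(q+1)}\ge\bar N^{-2/(q+1)}e^{-C\sqrt{\ln K}}.$$

With $S=\lfloor(8\epsilon)^{-D}\rfloor$, condition (3) holds for $\epsilon=c\min\{\delta,(m\delta/K)^{1/(D+2)}\}$. This proves (a).

*Parameters for (b).* Take $S=1$, a constant $B$, and the largest $J$ with $m\le K^{(q+1)/(q+3)}$. There are $O_B(\log K)$ contexts per age. If $B$ is large enough in terms of $\eta$, the formula for $\delta$ gives $\delta\ge c_\eta K^{-2/(q+3)-\eta}$. Condition (3) holds for $\epsilon=c\min\{\delta,\sqrt{m\delta/K}\}$, which proves (b). ∎

## V. What Is Lost Without Virtual Updates?

Let $q=2$ and

$$U^\circ(a,s,n)=\tfrac12\Big(\mathbf 1\{a=s\}+\frac{N-n}{N}\Big).$$

Up to the factor $1/2$, this is the reward of [1, Section VI] with $w=1$ and $\lambda=1/N$.

**Theorem 2.** Let $L\ge27$ and $N\ge16$. Then $R^{\rm c}(K,U^\circ)\ge c\,\Psi(K,N)$. On chains with five known contexts per age, the minimax censored regret is at least $c\min\{\sqrt{NK},K^{3/5}\}$.

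A censored learner has two ways to detect a bias $\epsilon$ in the status. It can collect about $\epsilon^{-2}$ statuses, losing $\epsilon$ on each. It can also pay a delay $\delta$ on each of about $\delta\epsilon^{-2}$ videos to see a less noisy signal. We choose $\delta\approx\sqrt\epsilon$, where the two costs agree, and pose the problem $1/\delta$ times.

*Proof.* Fix an integer $1\le m\le N/16$. Put $T=\lfloor N/(8m)\rfloor$ and $\delta=T/N\in[\frac1{16m},\frac1{8m}]$. Let $\epsilon\le\delta^2$ and $1\le S\le(2\epsilon)^{-D}$.

Split the first $mT$ ages into $m$ blocks of length $T$, and create $S$ tests at the start of each block. A video in test $e$ keeps its context throughout the block. It then moves to one of three absorbing contexts:

- status 1 is certain, with probability $\delta/2+\zeta_e\epsilon$;
- status 2 is certain, with probability $\delta/2-\zeta_e\epsilon$;
- the status is uniform, with probability $1-\delta$.

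A video that enters no test reveals a uniform status at age $mT+1$.

In test $e$, status 1 has probability $1/2+\zeta_e\epsilon$. By symmetry, $W_n$ does not depend on the sign. Lemma 1 therefore applies.

*Gaps.* A forecast in the idle context has accuracy at most $1/2+\epsilon$. Waiting until age $mT+1$ gives accuracy at least $3/4$ after at most $N/8$ further ages. The gap is thus at least $\frac12(\frac18-\epsilon)\ge\epsilon$.

In a test, forecasting the less likely status has gap at least $\epsilon$. Waiting beyond the block gives accuracy at most $1/2+\delta/2$ after $T$ ages. The total gap of that plan is at least $\frac12(\delta-\delta/2)=\delta/4\ge\epsilon$. This verifies (i).

*Information.* Add to the feedback the identity of the test that each video enters. This can only increase the divergence. Let $F$ be the expected number of videos, under $\zeta^+$, that enter $e$ and are watched beyond its block. By the $\chi^2$ bound, each of them contributes at most $32\epsilon^2/\delta$. Any other video that enters $e$ reveals only its status and contributes at most $17\epsilon^2$. The chain rule gives

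$$\mathrm{KL}\le17K\mu\epsilon^2+32F\epsilon^2/\delta.$$

We also have $R_e(\zeta^+)\ge F\delta/4$. If $R_e(\zeta^+)<K\mu\epsilon/2$, it follows that

$$\mathrm{KL}\le K\mu\epsilon^2(17+64\epsilon/\delta^2)\le81K\mu\epsilon^2.$$

So (ii) holds when $81K\epsilon^2\le mS$.

*Parameters.* For the first claim, take $m$ of order $\min\{N,K^{1/(2D+5)}\}$, $\epsilon=c(m/K)^{1/(D+2)}$ and $S=\lfloor(2\epsilon)^{-D}\rfloor$. For the second, take $m$ of order $\min\{N,K^{1/5}\}$, $\epsilon=c\sqrt{m/K}$ and $S=1$. For small $c$, both choices satisfy $\epsilon\le\delta^2$ and $81K\epsilon^2\le mS$. Lemma 2 completes the proof. ∎

## VI. Learning the Complete Policy at the Optimal Rates

### A. Windows and Advice

At age $n$ a learner may *commit* to any vector in $\mathcal U_n=\{u_{t,a}:t\ge n,\ a\in\mathcal S\}$ and issue the forecast when it falls due. Let $g_n(p)=\max_{u\in\mathcal U_n}u\cdot p$ and $g_{N+1}=0$. Then $V_n\ge g_n(p_n)$.

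A *window* is an interval of ages $I=[n,n')$ with $n'\le N+1$. Its *drop* is

$$\Delta_I=\Delta(n,n')=\max_p\big(g_n(p)-g_{n'}(p)\big),$$

where $p$ ranges over status distributions. The window is *$\epsilon$-flat* if $\Delta(n,n'-1)\le\epsilon$.

A *rule* on $I$ may commit during $I$, possibly at random, or may pass the video on. Given the contexts, let $\sigma_t$ be the probability that it commits at age $t$. Let $y_t$ be $\sigma_t$ times the mean vector chosen in that event. Put $\sigma=\sum_t\sigma_t$ and $y=\sum_ty_t$.

An *advice* is a function $\theta=(\hat p,\hat V)$ that maps a context to a status distribution and a number in $[0,1]$. Fix $\epsilon_0\in(0,1]$. Piecewise constant functions give a finite advice set $\Theta$ with

$$\Lambda:=\ln|\Theta|=O\big(\epsilon_0^{-D}\ln(2/\epsilon_0)\big).$$

For each age $n$, this set contains an *accurate* advice, meaning that $\|\hat p-p_n\|_1\le\epsilon_0$ and $|\hat V-V_n|\le\epsilon_0$ everywhere. At age $N+1$ we use the exact values.

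The *threshold rule* with advice $\theta$ and tolerance $\epsilon$ waits until the last age $t$ of its window. If $g_t(\hat p)\ge\hat V-3\epsilon$, it commits to a vector attaining $g_t(\hat p)$.

*Prod* with rate $\eta$ starts from uniform weights on a set of candidates. After each video, it multiplies the weight of a candidate with score $f$ by $1+\eta f$ and renormalizes.

### B. Learning with Virtual Updates

Given a window and a tolerance $\epsilon\in[\epsilon_0,1]$, cut the window from left to right into maximal $\epsilon$-flat pieces. Make these the leaves of a balanced binary tree, with leaves at height 1. Lemma 4 below bounds the height of every such tree by some $H=O(\ln(2/\epsilon_0))$. Set

$$b_0=6\epsilon,\qquad b_l=(1+1/H)b_{l-1}+9\epsilon,$$

so that $b_l\le41H\epsilon$ for $l\le H$.

**Algorithm 1 (Window-Forecast).** An instance belongs to a node $I=[n,n')$ of height $l$. It is given a terminal advice $\theta=(\hat p,\hat V)$ for age $n'$.

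1. Keep one candidate for each $\theta'\in\Theta$. At a leaf, the candidate is the threshold rule with advice $\theta'$. At an internal node, it owns an instance of the left child with terminal advice $\theta'$ and one of the right child with terminal advice $\theta$. It runs them in turn.
2. On each video, use the Prod mixture of the candidates, with $1/\eta=\Delta_I/\epsilon+(60H)^2$.
3. Receive a weight $w\in[0,1]$. Give a candidate whose rule was $(\sigma,y)$ the score
$$f=w\big[y\cdot\hat p(x_{n'})-\sigma\hat V(x_{n'})+(b_l-2\epsilon)\sigma\big].$$
4. Within each candidate, update the left instance with weight $w$ and the right instance with weight $w(1-\sigma^{\rm left})$.

The last term of the score favors commitment. A video commits only once, so this term keeps approximation errors from accumulating over ages.

**Theorem 3.** For every $N$ and every $U$, $R^{\rm v}(K,U)=\tilde O(\Phi_q(K,N))$. If $U$ is monotone, then $R^{\rm v}(K,U)=\tilde O(K^{(D+1)/(D+2)})$.

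*Proof.* See the Appendix.

### C. Learning with Censoring

Let $\epsilon=\epsilon_0\le1/4$ and $\xi=\sqrt\epsilon$. Cut the ages from left to right into $m$ maximal $\xi$-flat *blocks*. Block $i$ has first age $n_i$ and last age $t_i$. An *expert* is a sequence $\vartheta=(\theta_1,\dots,\theta_m)\in\Theta^m$, where $\theta_i$ is advice for age $t_i$. Put $A=41H$.

**Algorithm 2 (Censored-Forecast).** Treat each video as follows.

1. With probability $\epsilon$, make no commitment. Otherwise follow an expert drawn by Prod with rate $\epsilon/(A+2)^2$. Let $O_n$ indicate that no commitment precedes age $n$. Let $o_n\ge\epsilon$ be its probability given the past and the current contexts. Let $o_n^\vartheta$ be the same probability for expert $\vartheta$ alone.
2. In block $i$, let $v$ be the power of two with $v\le1/o_{n_i}<2v$. It is determined before the block begins.
   - If $v\ge1/\xi$, each expert uses the threshold rule on the block, with advice $\theta_i$ and tolerance $\xi$.
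   - Otherwise, each expert runs Algorithm 1 on $[n_i,t_i)$, if this is nonempty, with terminal advice $\theta_i$ and tolerance $v\epsilon$. There is one instance for each $(\vartheta,i,v)$. At age $t_i$ the expert uses the threshold rule with advice $\theta_i$ and tolerance $\epsilon$.
3. Draw an independent $X\sim\mathrm{Bernoulli}(\xi)$. If $X=1$, replace a commitment $u$ made in block $i$ by a random vector from $\mathcal U_{t_i}$ whose mean is at least $u-\xi$ in every coordinate.
4. Update the instance $(\vartheta,i,v)$ selected in Step 2 with weight $o_{n_i}^\vartheta XO_{n_i}/(2vo_{n_i})$. Give the other instances weight zero.
5. Give expert $\vartheta$ the score
$$f(\vartheta)=\sum_n\frac{O_n}{o_n}\Big(y_n^\vartheta(s)+(A+1)\epsilon\,\frac{\sigma_n^\vartheta}{o_n}\Big).$$

The replacement in Step 3 exists by flatness and the minimax theorem. The weights in Step 4 are at most 1, and are positive only if the video is watched through age $t_i$. Step 5 uses only ages with $O_n=1$. The algorithm therefore needs only censored feedback. In both algorithms, a video with no commitment receives an arbitrary forecast at age $N$.

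**Theorem 4.** For every $N$ and every monotone $U$, $R^{\rm c}(K,U)=\tilde O(\Psi(K,N))$.

*Proof.* See the Appendix.

*Remark.* If each age has polylogarithmically many known contexts, then $\Lambda$ can be taken polylogarithmic. Theorems 3 and 4 then hold with $D=0$. They match the exponents in the finite-context parts of Theorems 1 and 2.

### D. Complexity

Both algorithms enumerate advice functions, so their time and space are exponential in a power of $K$. Their purpose is to show that the exponents of the lower bounds cannot be raised.

## VII. Conclusions and Future Work

For Markov contexts under the Hölder condition, we have found the limits of multi-stage forecasting up to subpolynomial factors. With virtual updates and the worst-case reward, $N$ ages cost as much as $N^{(q-1)/(q+1)}$ single-stage problems, until the regret reaches the exponent (2). With the linear delay cost of Section V, virtual updates remove the dependence on $N$, and censoring brings it back up to the exponent $1-2/(2D+5)$.

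Three questions remain open. Can these rates be attained in polynomial time? Can the factor $e^{C\sqrt{\ln K}}$ in Theorem 1 be removed? What is the censored rate for non-monotone rewards?

## Appendix

We first bound the drops, then analyze one leaf, and then analyze a whole tree.

**Lemma 4.** Any family of disjoint windows satisfies $\sum_I\Delta_I^{(q+1)/2}\le C$. If $U$ is monotone, it also satisfies $\sum_I\Delta_I\le q^2$.

*Proof.* Let $\mathcal A_n\subset[-1,2]^q$ be the union of the Euclidean unit balls centered at the points of $\mathcal U_n$. These sets decrease with $n$.

Consider $I=[n,n')$ with $n'\le N$. Choose $p$ and $u\in\mathcal U_n$ that attain its drop, and put $\nu=p/\|p\|_2$. Since $\|p\|_2\le1$, we have $u\cdot\nu\ge u'\cdot\nu+\Delta_I$ for all $u'\in\mathcal U_{n'}$. The cap

$$\{z:\|z-u\|_2\le1,\ (z-u)\cdot\nu>1-\Delta_I\}$$

therefore lies in $\mathcal A_n\setminus\mathcal A_{n'}$. It contains a cone of height $\Delta_I$ and base radius $\sqrt{\Delta_I}$, so its volume is at least $c\Delta_I^{(q+1)/2}$. The caps of disjoint windows are disjoint, and at most one window ends at $N+1$. This proves the first claim.

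For monotone $U$, set $U(\cdot,\cdot,N+1)=0$. Then $\Delta(n,n')\le\sum_{a,s}(U(a,s,n)-U(a,s,n'))$, and these bounds telescope. ∎

Every leaf except the last has drop greater than $\epsilon$. A tree thus has $O(\epsilon^{-(q+1)/2})$ leaves, which justifies the choice of $H$.

Define the *loss* of a rule on $[n,n')$ by

$$\ell=V_n-y\cdot p_{n'}-(1-\sigma)V_{n'}.$$

Write $\mathbb E_n$ for expectation given the earlier videos, the learner's coins and the current contexts through age $n$. Suppose that a rule $(\sigma',y')$ on $[n,t)$ is followed by a rule $(\sigma'',y'')$ on $[t,n')$. Then

$$\sigma=\sigma'+(1-\sigma')\sigma'',\qquad \mathbb E_n\ell=\mathbb E_n[\ell'+(1-\sigma')\ell'']. \tag{4}$$

Indeed, the two losses differ by $y'\cdot(p_t-p_{n'})$, which has conditional mean zero.

**Lemma 5.** On an $\epsilon$-flat window, the threshold rule with tolerance $\epsilon\ge\epsilon_0$ and accurate advice satisfies $\mathbb E_n\ell\le6\epsilon\,\mathbb E_n\sigma$.

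*Proof.* Let $t=n'-1$. If the rule does not commit, then $g_t(p_t)<V_t-\epsilon$. Hence $V_t=W_t$, and flatness gives $g_n(p_t)<V_t$. If the rule commits to $u$, then $u\cdot p_t\ge V_t-5\epsilon$, and flatness gives $g_n(p_t)\le V_t+\epsilon$.

The optimal policy either forecasts before age $t$ or reaches it. Therefore

$$V_n\le\mathbb E_n\max\{g_n(p_t),V_t\}\le\mathbb E_n[V_t+\epsilon\sigma].$$

On the other hand, $\mathbb E_t[y\cdot p_{n'}+(1-\sigma)V_{n'}]\ge V_t-5\epsilon\sigma$. Subtracting proves the lemma. ∎

We use the following guarantee for Prod [11]. Suppose that all scores satisfy $\eta f\ge-1/2$, and let $\bar f_k$ be the mean score under the current weights. Then every candidate, with scores $f_k^*$, satisfies

$$\sum_k\bar f_k\ge\sum_kf_k^*-\eta\sum_k(f_k^*)^2-\frac{\ln(\text{number of candidates})}{\eta}. \tag{5}$$

**Lemma 6.** Run Algorithm 1 on $[n,n')$ with accurate terminal advice. Suppose that each weight $w_k$ is determined by the information in $\mathbb E_n$. Let $\Gamma$ be the largest total drop of a family of disjoint nodes of the tree. Then

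$$\mathbb E\sum_kw_k(\ell_k-41H\epsilon\,\sigma_k)\le C\Lambda H^2(1+\Gamma/\epsilon).$$

*Proof.* For an instance, write $\mathbf L=\mathbb E\sum_kw_k\ell_k$ and $\mathbf S=\mathbb E\sum_kw_k\sigma_k$. Consider a node $I$ of height $l$, with accurate terminal advice and weights as in the statement. We show by induction that

$$\mathbf L\le b_l\mathbf S+(1+1/H)^l\sum_{I'\subseteq I}\Lambda/\eta_{I'}, \tag{6}$$

where the sum is over the nodes of its subtree.

Mark with a star the candidate whose $\theta'$ is accurate. At a leaf, Lemma 5 gives $\mathbf L^*\le b_0\mathbf S^*$. At an internal node, both instances of this candidate have accurate terminal advice. Their weights are determined by the start of their windows. So (4) and the induction hypothesis apply. In either case,

$$\mathbf L^*\le b_{l-1}\mathbf S^*+(1+1/H)^{l-1}\sum_{I'\subsetneq I}\Lambda/\eta_{I'}. \tag{7}$$

Put $G=y\cdot p_{n'}-\sigma V_{n'}=V_n-V_{n'}-\ell$. Since the terminal advice is accurate, every score lies between $w(G+(b_l-4\epsilon)\sigma)$ and $w(G+b_l\sigma)$. In particular, scores are at least $-1$. They are also linear in the rule, so (5) yields

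$$\mathbf L-b_l\mathbf S\le\mathbf L^*-(b_l-4\epsilon)\mathbf S^*+\eta\,\mathbb E\sum_k(f_k^*)^2+\Lambda/\eta. \tag{8}$$

It remains to bound the second moment. We have $|G|\le1$. We also have $G\le\Delta_I\sigma$, because

$$y\cdot p_{n'}\le\sigma g_n(p_{n'})\le\sigma(V_{n'}+\Delta_I).$$

Consequently $G^2\le|G|\le2\Delta_I\sigma-G$. Since $V$ is a supermartingale, $\mathbb E_n[-G]\le\mathbb E_n\ell$. It follows that

$$\mathbb E\sum_k(f_k^*)^2\le2\mathbf L^*+(4\Delta_I+2b_l^2)\mathbf S^*.$$

Our rate satisfies $2\eta\le1/H$ and $\eta(4\Delta_I+2b_l^2)\le5\epsilon$. The right side of (8) is therefore at most

$$(1+2\eta)\mathbf L^*-(b_l-9\epsilon)\mathbf S^*+\Lambda/\eta.$$

Substitute (7). By the definition of $b_l$, the coefficient of $\mathbf S^*$ is nonpositive, and (6) follows.

Finally, the drops of all nodes sum to at most $H\Gamma$, and there are at most $2(1+\Gamma/\epsilon)$ nodes. Hence $\sum_{I'}1/\eta_{I'}\le CH^2(1+\Gamma/\epsilon)$. ∎

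*Proof of Theorem 3.* Run Algorithm 1 on $[1,N+1)$ with unit weights and $\epsilon=\epsilon_0$. The regret is at most $\mathbb E\sum_k\ell_k$. By Lemma 6, this is

$$\tilde O\big(K\epsilon+\epsilon^{-D-1}(1+\Gamma)\big).$$

The tree has $M\le\min\{N,C\epsilon^{-(q+1)/2}\}$ leaves. Lemma 4 and Hölder's inequality give $\Gamma\le CM^{(q-1)/(q+1)}$. Taking $\epsilon=\Phi_q/K$ proves the first claim. For monotone $U$ we have $\Gamma\le q^2$, and we take $\epsilon=K^{-1/(D+2)}$. ∎

*Proof of Theorem 4.* Take $\epsilon=\Psi/K$. If $\epsilon>1/4$, the bound is trivial. Put $\bar m=\min\{N,1/\xi\}$. Lemma 4 gives $m=O(\bar m)$.

Let $\Gamma_i$ be the largest total drop of disjoint windows inside $[n_i,t_i)$. Each such window has drop at most $\xi$. Together with Lemma 4, this gives

$$\sum_i\Gamma_i\le\min\{N\xi,q^2\}=O(\bar m\xi).$$

For an expert, define

$$Y(\vartheta)=\sum_ny_n^\vartheta(s),\qquad \chi(\vartheta)=\sum_n\sigma_n^\vartheta/o_n.$$

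Mark with a star an expert all of whose advice is accurate.

*The accurate expert.* Given the past and the whole current video, $XO_{n_i}$ has mean $\xi o_{n_i}$. Apply Lemma 6 to this expert's instance $(i,v)$, where $v<1/\xi$, and multiply by $2v/\xi$. We obtain

$$\mathbb E\sum_ko_{n_i}^*\mathbf 1\{v\text{ is selected}\}(\ell-Av\epsilon\sigma)\le C\Lambda H^2\Big(\frac1\epsilon+\frac{\Gamma_i}{\epsilon\xi}\Big).$$

By Lemma 5, each threshold rule in Step 2 has conditional loss at most $6v\epsilon$ times its probability of commitment. Within a block, $v\le1/o_n$ at every age $n$. Use (4) to sum over the blocks and over the $O(\ln(1/\epsilon))$ values of $v$. This gives

$$K\,\mathbb EV_1\le\mathbb E\sum_k(Y_k^*+A\epsilon\chi_k^*)+\tilde O(\Lambda\bar m/\epsilon). \tag{9}$$

*The mixture.* The scores in Step 5 are nonnegative. Given the past and the whole current video, they have mean $Y+(A+1)\epsilon\chi$. Since $o_n\ge\epsilon$ and $\sum_n\sigma_n\le1$, the Cauchy–Schwarz inequality gives

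$$f^2\le(A+2)^2\sum_n\sigma_nO_n/o_n^2.$$

The right side has conditional mean $(A+2)^2\chi$. With bars denoting Prod averages, (5) gives

$$\mathbb E\sum_k\big(\bar Y_k+(A+1)\epsilon\bar\chi_k\big)\ge\mathbb E\sum_k(Y_k^*+A\epsilon\chi_k^*)-\frac{(A+2)^2m\Lambda}{\epsilon}. \tag{10}$$

Moreover, $(1-\epsilon)\bar\sigma_n=o_n-o_{n+1}$. Therefore

$$\bar\chi=\frac1{1-\epsilon}\sum_n\frac{o_n-o_{n+1}}{o_n}\le2\ln(1/\epsilon).$$

Step 1 costs at most $\epsilon$ per video, and Step 3 costs at most $\xi^2=\epsilon$. The expected reward on video $k$ is thus at least $\mathbb E\bar Y_k-2\epsilon$. Combining this with (9) and (10), the regret is

$$\tilde O\big(K\epsilon+\epsilon^{-D-1}\min\{N,\epsilon^{-1/2}\}\big)=\tilde O(\Psi(K,N)).\qquad∎$$
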